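# Always-Balanced Distributed Resource Allocation with Zeroth-Order Feedback: The Minimax Regret on Every Strongly Connected Graph, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies distributed resource allocation in which $N$ generators with scalar outputs must meet a fixed demand exactly in each of $T$ rounds. The costs form an arbitrary, preassigned sequence of bounded convex Lipschitz functions. In each round, a generator measures one value of its own cost, with bounded noise, at the output it actually delivers. The generators share a random seed and communicate one hop per round over a known, strongly connected directed graph. Suppose that the ratio of demand to total capacity is bounded away from 0 and 1, and that no generator holds more than half of the capacity. Then the minimax expected regret against the best fixed allocation is determined up to logarithmic factors in $N$ and $T$. For unit capacities it is**

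$$\frac{\sqrt T}{N}\sum_{i,j}\sqrt{\min\{d(i,j),T\}},$$

**where $d(i,j)$ is the hop distance. The upper bound is attained by a hierarchy of exponential-weights learners whose exploratory dispatches are all feasible. The lower bound holds even for linear costs, complete local feedback and messages of unlimited size. Hence the absence of gradients costs at most logarithmic factors.**

## I. INTRODUCTION

Distributed resource allocation (DRA) asks a network of generators to share a demand at the least total cost. When the iterates of an algorithm are applied to a power grid, supply must equal demand at every step. For fixed costs with known gradients or known models, this can be ensured by weighted gradient exchanges [1], by barrier functions [2], and by more recent anytime-feasible schemes [3].

Luan, Wen and Zheng [4] observed that weather dependence and limited emission data often make gradients unavailable. They gave a zeroth-order algorithm that keeps its iterates balanced and converges linearly for fixed, smooth, strongly convex costs on undirected graphs. Directed graphs and further constraints were left for future work. Their algorithm uses exact function values at auxiliary points, and the perturbed points sum to more than the demand. If a cost can be measured only by producing, the measurement points themselves must be balanced. If the cost also changes with the weather, each function can be measured only once. This raises the question of how fast a network can learn its dispatch under both restrictions.

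For a centralized learner with one function value per round, the gradient estimator of [5] gives regret of order $T^{3/4}$. The order $\sqrt T$ was reached in one dimension in [6], and by kernel methods in [7]. The recent bound of [8] is $\tilde O(p^{3/2}\sqrt T)$ in dimension $p$ for losses in $[0,1]$. Applied to the total cost of $N$ unit generators, it gives $\tilde O(N^{5/2}\sqrt T)$ and requires instantaneous coordination. A rate linear in the number of tasks is known for a centralized budget allocation model with censored feedback [9].

For distributed problems with coupling constraints and one-point feedback, the closest result is that of Yi et al. [10]. It gives regret $O(T^{\theta})$ and cumulative violation $O(T^{7/4-\theta})$ for $\theta\in(3/4,5/6]$, in a broader model with vector decisions and time-varying constraints and graphs. For consensus problems, one-point gradient estimation gives the order $T^{3/4}$ [11], and finite-armed bandits are treated in [12]. With gradient feedback, Wan et al. [13] obtained the consensus rate $\tilde O(N\rho^{-1/4}\sqrt T)$, where $\rho$ is the spectral gap, and matched it on a particular topology. Consensus lower bounds do not transfer directly to DRA. In DRA a generator pays only its own cost, which it sees without delay and can exploit by trading with its neighbors.

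This paper determines the minimax regret of always-balanced DRA up to logarithmic factors, under Assumptions 1–3 below and for a load ratio bounded away from 0 and 1. The answer is $W\sqrt T$, where $W$ is the capacity-weighted sum of square-root distances defined in (5). The contributions are as follows. First, a one-point algorithm is designed whose dispatches always satisfy the balance and the capacity limits. On undirected graphs, each link carries $O(\ln^2N)$ numbers per round. Second, its expected regret is shown to be $\tilde O(W\sqrt T)$ on every strongly connected graph, without smoothness or strong convexity. To our knowledge, no earlier distributed algorithm combines one-point feedback, exact balance and regret of order $\sqrt T$ for arbitrary convex cost sequences. Third, a matching lower bound is proved on each individual graph. It also covers algorithms that violate the balance, if their total absolute imbalance is added to the regret.

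Section II gives the preliminaries and the model. Section III contains the algorithm and both bounds. Section IV evaluates the rate on examples, and Section V concludes.

*Notation.* $\mathbf 1^Ty$ is the sum of the coordinates of $y$, and $\mathbb I\{\cdot\}$ is an indicator. We set $\operatorname{sgn}(0)=0$. For a distribution $q$ on a finite set, $\langle q,\ell\rangle=\sum_yq(y)\ell(y)$. The symbol $|\cdot|$ also denotes the length of an interval and the size of a finite set. $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithmic factors. Throughout, $N,T\ge2$ and $L=\lceil\log_2N\rceil+1$.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=\{1,\dots,N\}$, where $(i,j)\in\mathcal E$ means that $i$ can send to $j$. Let $d(i,j)$ be the length of a shortest path from $i$ to $j$. For nonempty sets, let $d(A,B)=\min_{i\in A,j\in B}d(i,j)$.

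*Assumption 1:* $\mathcal G$ is strongly connected.

Define $\psi(r)=\sqrt{\min\{r,T\}}$ for $r\ge0$. This function is nondecreasing and subadditive, and $\psi(ar)\le\sqrt a\,\psi(r)$ for $a\ge1$.

Two standard lemmas are needed. The first is the exponential-weights bound [14], combined with the interleaving device of [15] for delayed feedback.

*Lemma 1:* Let $\mathcal Y$ be finite, $\eta>0$, and $\tau$ a positive integer. For any losses $\ell_t:\mathcal Y\to[0,\infty)$, let

$$q_t(y)\propto\exp\Big(-\eta\sum_{s<t,\ s\equiv t\ (\mathrm{mod}\ \tau)}\ell_s(y)\Big).\tag{1}$$

Then for every $y\in\mathcal Y$,

$$\sum_{t=1}^T\big(\langle q_t,\ell_t\rangle-\ell_t(y)\big)\le\frac{\psi(\tau)^2\ln|\mathcal Y|}{\eta}+\frac\eta2\sum_{t=1}^T\langle q_t,\ell_t^2\rangle.\tag{2}$$

*Proof:* For $\tau=1$, sum the inequality $\ln\langle q_t,e^{-\eta\ell_t}\rangle\le-\eta\langle q_t,\ell_t\rangle+\eta^2\langle q_t,\ell_t^2\rangle/2$ over $t$. The left side telescopes to at least $-\eta\sum_t\ell_t(y)-\ln|\mathcal Y|$. In general, apply this to each of the $\min\{\tau,T\}$ nonempty residue classes. ■

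The second is the quantile coupling of optimal transport [16].

*Lemma 2:* Let $F$ and $H$ be distribution functions of finitely supported laws on an interval $I$, and let $F^{-1}(u)=\min\{s:F(s)\ge u\}$. Let $S$ have distribution function $H$. Given $S$, let $U$ be uniform on $(H(S-),H(S)]$. Then $U$ is uniform on $(0,1]$, and

$$\mathbb E|S-F^{-1}(U)|=\int_I|F(\theta)-H(\theta)|\,d\theta.$$

*Proof:* The intervals $(H(s-),H(s)]$ partition $(0,1]$, and each is chosen with probability equal to its length. Thus $U$ is uniform and $S=H^{-1}(U)$. For each $\theta$, the probability that exactly one of $S$ and $F^{-1}(U)$ is at most $\theta$ equals $|F(\theta)-H(\theta)|$. Integrating over $\theta$ gives the claim. ■

### B. Problem Formulation

Generator $i$ has capacity $c_i>0$. Write $c(A)=\sum_{i\in A}c_i$ and $C=c(\mathcal V)$. For a demand $D\in(0,C)$, the feasible set is

$$\mathcal X=\{\boldsymbol x:\ \mathbf 1^T\boldsymbol x=D,\ \ 0\le x_i\le c_i\ \text{for all } i\}.\tag{3}$$

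The load margin is $\kappa=\min\{D,C-D\}/C$.

*Assumption 2:* $c_i\le C/2$ for all $i$.

The graph, the capacities, $D$ and $T$ are common knowledge. The generators may share a random seed before round 1, when no cost information is available. In round $t=1,\dots,T$, generator $i$ does the following.

1) It delivers $x_i(t)\in[0,c_i]$ and incurs the cost $f_{i,t}(x_i(t))$.

2) It measures $\hat f_{i,t}=f_{i,t}(x_i(t))+\nu_{i,t}$.

3) It sends messages to its out-neighbors, which receive them before round $t+1$.

*Assumption 3:* The functions $f_{i,t}:[0,c_i]\to[-c_i,c_i]$ are convex and 1-Lipschitz. They are fixed in advance but otherwise arbitrary. The noises $\nu_{i,t}\in[-c_i,c_i]$ have mean zero and are independent of each other and of the algorithm's random draws.

Other bounds on the slopes, values and noises reduce to these after division by a common constant. An algorithm is *always feasible* if $\boldsymbol x(t)\in\mathcal X$ almost surely for all $t$ and all admissible costs and noises. Its expected regret is

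$$R_T=\mathbb E\sum_{t=1}^T\sum_{i=1}^Nf_{i,t}(x_i(t))-\min_{\boldsymbol x\in\mathcal X}\sum_{t=1}^T\sum_{i=1}^Nf_{i,t}(x_i).\tag{4}$$

The network enters the results through

$$W=\frac1C\sum_{i,j\in\mathcal V}c_ic_j\,\psi(d(i,j)).\tag{5}$$

Assumption 2 gives $W\ge(C^2-\sum_ic_i^2)/C\ge C/2$.

## III. MAIN RESULTS

### A. Distributed Optimization Algorithm Design

The generators are arranged in a binary hierarchy of groups. Each group learns a probability distribution over ways of splitting its output between its two children. The distributions of a parent and a child need not agree. Samples from them are repaired to a feasible dispatch, and a virtual tariff between parent and child pays for the repair.

1) *Hierarchy:* Choose a hub $o$ such that

$$\sum_ic_i\big[\psi(d(o,i))+\psi(d(i,o))\big]\le2W.\tag{6}$$

Such a hub exists because the average of the left side over $o$, with weights $c_o/C$, equals $2W$. Fix a tree $\mathcal T$ of shortest paths out of $o$, and put

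$$r_i=d(o,i)+d(i,o),\qquad k_i=\lceil\log_2(r_i+1)\rceil\le L.$$

Define the layers $V_k=\{i:k_i=k\}$ and their unions $S_k=V_0\cup\dots\cup V_k$. In particular, $S_0=\{o\}$.

For each $k\ge1$ with $V_k\ne\emptyset$, the set $S_k$ is a *trunk group* with children $S_{k-1}$ and $V_k$. Each nonempty layer is listed in a fixed depth-first preorder of $\mathcal T$ and halved repeatedly into consecutive blocks, down to singletons. These blocks are the remaining groups, and they occupy at most $L$ levels in each layer. The top group is $\mathcal V$. The singleton $\{i\}$ is identified with generator $i$.

A group $v$ is run by its *host* $h_v$, the deepest common ancestor of its members in $\mathcal T$. Thus $h_{\{i\}}=i$. Let $k_v=\max_{i\in v}k_i$ and $\tau_v=2^{k_v+1}$.

2) *Decision sets:* The total output of $v$ over $\boldsymbol x\in\mathcal X$ ranges over

$$I_v=\big[\max\{0,D-C+c(v)\},\ \min\{c(v),D\}\big].$$

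Hence $|I_v|\le\min\{c(v),C-c(v)\}$, and $|I_v|>0$ for $v\ne\mathcal V$. For a singleton, set $P_i=I_i$ and $n_i=c_i$. For a group with children $\alpha,\beta$, set

$$P_v=\{(y_\alpha,y_\beta)\in I_\alpha\times I_\beta:\ y_\alpha+y_\beta\in I_v\},\qquad n_v=|I_\alpha|+|I_\beta|.$$

Since $I_v\subseteq I_\alpha+I_\beta$, we have $|I_v|\le n_v$.

Let $M=\lceil\sqrt T\rceil$. For a singleton, $\mathcal Y_i$ consists of the midpoints of $M$ equal subintervals of $I_i$. For any other group, cut $I_\alpha\times I_\beta$ into an $M\times M$ grid of equal cells, and let $\mathcal Y_v$ contain one point of $P_v$ from each cell that meets $P_v$. In both cases $|\mathcal Y_v|\le M^2$, and every point of $P_v$ is within $\ell_1$-distance $n_v/M$ of $\mathcal Y_v$. List $\mathcal Y_v$ in nondecreasing order of $\mathbf 1^Ty$.

For $y\in P_v$ and $s\in I_v$, define the *repair* $\Pi_v(y,s)\in P_v$ as follows. If $s\ge\mathbf 1^Ty$, raise the coordinates one after the other, within their intervals, until they sum to $s$. Otherwise lower them in the same way. Then

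$$\mathbf 1^T\Pi_v(y,s)=s,\qquad\|\Pi_v(y,s)-y\|_1=|s-\mathbf 1^Ty|.\tag{7}$$

3) *Dispatch:* In round $t$, group $v$ uses the distribution $q_{v,t}$ on $\mathcal Y_v$ given by (1), with period $\tau_v$, the losses (12) below, and step size

$$\eta_v=\frac{\psi(\tau_v)}{n_v\sqrt T}\ \ \text{for singletons},\qquad\eta_v=\frac{\psi(\tau_v)\sqrt{\ln T}}{n_v\sqrt T}\ \ \text{otherwise}.$$

The index $t$ is suppressed from now on when it is clear. Every draw uses fresh randomness. Let $\mu^v\in P_v$ be the mean of $q_v$. For a group $v$ with parent $u$, define

$$F_v(s)=q_v\{y:\mathbf 1^Ty\le s\},\qquad H_v(s)=q_u\{y:y_v\le s\}.$$

These describe the output that $v$ proposes and the output that $u$ assigns to it.

The top group draws $Y^{\mathcal V}\sim q_{\mathcal V}$ and a fair bit $b\in\{0,1\}$. It sets $z^{\mathcal V}=Y^{\mathcal V}$ and $m^{\mathcal V}=\mu^{\mathcal V}$. Going down the hierarchy, a parent $u$ draws $U_v$ uniformly from $(H_v(Y^u_v-),H_v(Y^u_v)]$ for each child $v$. The child takes $Y^v$ to be the first point of $\mathcal Y_v$ at which the cumulative $q_v$-probability reaches $U_v$. It then sets

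$$z^v=\Pi_v(Y^v,z^u_v),\qquad m^v=\Pi_v(\mu^v,m^u_v).\tag{8a}$$

For singletons, these quantities are written $Y_i,\mu_i,z_i,m_i$. Generator $i$ delivers

$$x_i(t)=m_i+b\,\xi_i,\qquad\xi_i=(z_i-m_i)/4.\tag{8b}$$

4) *Losses:* For each $v\ne\mathcal V$, the parent draws $\theta_v$ uniformly from $I_v$. The tariff of $v$ is

$$\varphi_v(s)=20|I_v|\,\varepsilon_v\,\mathbb I\{s>\theta_v\},\qquad\varepsilon_v=\operatorname{sgn}\big(H_v(\theta_v)-F_v(\theta_v)\big).\tag{9}$$

Set $\varphi_{\mathcal V}=0$.

Generator $i$ partitions $\mathcal Y_i$ into *classes* according to the sign of $y-m_i$ and the value of $\lfloor\log_2|y-m_i|\rfloor$. If $m_i\in\mathcal Y_i$, this point is a class by itself. Let $J_i$ be the class containing $Y_i$. The probe is *accepted* if $Y_i\ne m_i$ and $|z_i-Y_i|\le|Y_i-m_i|/2$. Define

$$\hat g_i=\begin{cases}2(2b-1)\hat f_{i,t}/\xi_i,&\text{if the probe is accepted},\\-\operatorname{sgn}(Y_i-m_i),&\text{otherwise},\end{cases}\tag{10}$$

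$$\hat\ell_i(y)=\frac{\mathbb I\{y\in J_i\}}{q_i(J_i)}\big[64c_i+(y-m_i)\hat g_i\big].\tag{11}$$

The losses of a singleton and of a group with children $\alpha,\beta$ are, respectively,

$$\ell_i(y)=\hat\ell_i(y)+\varphi_i(y),\qquad\ell_v(y)=\varphi_v(\mathbf 1^Ty)-\varphi_\alpha(y_\alpha)-\varphi_\beta(y_\beta).\tag{12}$$

*Proposition 1:* Under Assumption 1, the algorithm (8)–(12) is always feasible and can be run in the protocol of Section II-B. If $\mathcal G$ is undirected, each link carries $O(L^2)$ real numbers per round. In general, a link carries at most $2N$ signs in addition. Each group performs $O(T)$ arithmetic operations per round.

*Proof:* We have $\mathbf 1^Tz^{\mathcal V}=D$, and $\mathbf 1^Tz^v=z^u_v$ for every child $v$ of $u$. Hence $\sum_iz_i=D$. Also $z_i\in I_i\subseteq[0,c_i]$, so $(z_i)_i\in\mathcal X$. The same argument gives $(m_i)_i\in\mathcal X$. By (8b), $\boldsymbol x(t)$ is a convex combination of these two vectors.

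Let group $v$ perform its sampling and repair for round $t$ at the start of round $t-\lambda_v$, where

$$\lambda_v=2^{k_v}-1-d(o,h_v).$$

For any $i\in v$, we have $d(o,h_v)\le r_i\le2^{k_v}-1$, so $\lambda_v\ge0$. The parent $u$ sends the message $(U_v,z^u_v,m^u_v,\theta_v,H_v(\theta_v),b)$ down $\mathcal T$. It arrives in time because

$$\lambda_u-\lambda_v\ge d(o,h_v)-d(o,h_u).$$

The child computes $\varepsilon_v$ and returns it along a shortest path, using the reversed tree path if $\mathcal G$ is undirected. For $i\in v$, the walk from $h_v$ through $i$ and $o$ to $h_u$ has length at most $r_i<2^{k_u}$. Consequently every group $u$, including a singleton, knows $\ell_{u,t}$ by the start of round $t+2^{k_u}$. By (1), this loss is first needed in round $t+\tau_u-\lambda_u>t+2^{k_u}$.

An operation scheduled before round 1 has $t\le\lambda_v$. Then $t\le\lambda_u<\tau_u$ for $u=v$ and for all ancestors $u$ of $v$, so their distributions are uniform. Such operations, and the messages they produce, can be computed from the shared seed.

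Consider the link of $\mathcal T$ entering a node $j$, and let $\mathcal T_j$ be the subtree rooted at $j$. The message from $u$ to $v$ crosses this link exactly when $v\subseteq\mathcal T_j$ and $u\not\subseteq\mathcal T_j$. Such a $v$ does not contain $o$, so it is a block of a layer. The members of $\mathcal T_j$ are consecutive in each layer, so there are at most two such blocks per level. Thus at most $2L^2$ messages cross the link per round. In the undirected case, equally many signs return over it. In general, there are $2N-2$ parent–child pairs, each returning one sign per round.

Finally, each operation of a group is a scan of its $O(T)$ points. ■

*Remark 1:* The estimator (11) is a dyadic secant variant of the one-dimensional kernel of [7], which probes between a sampled point and the mean. Here the balance constraint may move the probe. When it moves too far, (10) substitutes the most optimistic admissible slope. The tariff (9) is a one-sample estimate of a scaled Kantorovich potential [16], and it acts as an exact penalty on the disagreement between $F_v$ and $H_v$.

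### B. Regret Analysis

*Theorem 1:* Suppose that Assumptions 1–3 hold. Then for every $D\in(0,C)$, the algorithm (8)–(12) satisfies

$$R_T=O\Big(W\sqrt{T\ln T}\,\big(\ln N+\sqrt{\ln T}\big)\Big).\tag{13}$$

*Proof:* The algorithm is a recursion in $t$, regardless of when its operations are physically performed. Let $\mathbb E_t$ denote expectation given all draws and noises that belong to rounds before $t$. Under this conditioning, all $q_v$, $\mu^v$, $m^v$, $F_v$ and $H_v$ of round $t$ are fixed. Put

$$\omega_v=\int_{I_v}|F_v(\theta)-H_v(\theta)|\,d\theta,\qquad\Omega=\sum_{v\ne\mathcal V}\omega_v.$$

*Part 1: The repairs are bounded by the disagreement.* For a child $v$ of $u$, let $\delta_v=|Y^u_v-\mathbf 1^TY^v|$. By construction, $\mathbf 1^TY^v=F_v^{-1}(U_v)$. Induction down the hierarchy with Lemma 2 gives $Y^v\sim q_v$ and $\mathbb E_t\delta_v=\omega_v$.

Let $e_v=\|z^v-Y^v\|_1$, so that $e_{\mathcal V}=0$. By (7),

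$$e_v=|z^u_v-\mathbf 1^TY^v|\le|z^u_v-Y^u_v|+\delta_v.$$

If $\alpha,\beta$ are the children of $u$, it follows that $e_\alpha+e_\beta\le e_u+\delta_\alpha+\delta_\beta$. Summing over all non-singleton $u$ and cancelling gives $\sum_ie_i\le\sum_{v\ne\mathcal V}\delta_v$.

The same argument applies to the means, with $|\mu^u_v-\mathbf 1^T\mu^v|\le\mathbb E_t\delta_v$ in place of $\delta_v$. Therefore

$$\sum_i\big(\mathbb E_te_i+|m_i-\mu_i|\big)\le2\Omega.\tag{14}$$

*Part 2: The estimator tolerates the repairs.* Fix a generator and drop its index. We show that $\hat\ell\ge0$, that

$$\mathbb E_t\langle q,\hat\ell^2\rangle\le(128c)^2(2\log_2M+7),\tag{15}$$

and that for every $y\in\mathcal Y$,

$$\mathbb E_tf(x(t))-f(y)\le\mathbb E_t\big[\langle q,\hat\ell\rangle-\hat\ell(y)\big]+10\big(\mathbb E_te+|m-\mu|\big).\tag{16}$$

If the probe is accepted, then $\xi/(Y-m)\in[1/8,3/8]$. For $y\in J$, we also have $(y-m)/(Y-m)\in(1/2,2)$. Hence

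$$1\le\frac{y-m}{\xi}\le16\qquad\text{for all }y\in J.\tag{17}$$

Since $|\hat f|\le2c$, this gives $|(y-m)\hat g|\le64c$ on $J$. For a rejected probe, $|(y-m)\hat g|\le c$. Thus the bracket in (11) lies in $[0,128c]$ on $J$. It follows that $\hat\ell\ge0$ and $\langle q,\hat\ell^2\rangle\le(128c)^2/q(J)$.

The expectation of $1/q(J)$ is the number of classes. On each side of $m$, at most one grid point is closer than $|I|/M$, and the other points fall into at most $\log_2M+2$ classes. Counting the possible class $\{m\}$ proves (15).

Let $g=\mathbb E_t[\hat g\mid Y,z]$. The bit and the noise are independent of $(Y,z)$. For an accepted probe, therefore,

$$g=\frac{f(m+\xi)-f(m)}{\xi}.$$

By (17), the point $m+\xi$ lies between $m$ and every $y\in J$. Convexity then gives $(y-m)g\le f(y)-f(m)$ on $J$. For a rejected probe, $(y-m)g=-|y-m|$ on $J$, and the Lipschitz condition gives the same inequality. The probability that $y\in J$ is the $q$-mass of the class of $y$. Hence

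$$\mathbb E_t\hat\ell(y)\le64c+f(y)-f(m).\tag{18}$$

Next, let $\bar y$ be the mean of $q$ conditioned on $J$. Then $\mathbb E_t\bar y=\mu$ and $\langle q,\hat\ell\rangle=64c+(\bar y-m)\hat g$. Choose a subgradient $\gamma\in[-1,1]$ of $f$ at $m$, and set

$$\chi=f(m+\xi)-f(m)-\gamma\xi\in[0,2|\xi|].$$

For an accepted probe, (17) gives

$$(\bar y-m)(g-\gamma)=\frac{\bar y-m}{\xi}\,\chi\ge\chi.$$

For a rejected probe, $|Y-m|\le2e$. Then $|\bar y-m|\le4e$ and $|\xi|\le3e/4$, so $(\bar y-m)(g-\gamma)\ge-8e$ and $\chi\le3e/2$. In both cases $(\bar y-m)(g-\gamma)\ge\chi-19e/2$. Taking expectations,

$$\mathbb E_t\langle q,\hat\ell\rangle\ge64c+\mathbb E_t\chi-\tfrac{19}2\mathbb E_te-|m-\mu|.\tag{19}$$

On the other hand, $|\mathbb E_t\xi|\le(\mathbb E_te+|m-\mu|)/4$. By (8b),

$$\mathbb E_tf(x(t))-f(m)=\tfrac12\mathbb E_t[\chi+\gamma\xi]\le\mathbb E_t\chi+\tfrac18\big(\mathbb E_te+|m-\mu|\big).\tag{20}$$

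Combining (18)–(20) proves (16).

*Part 3: The tariffs pay for the repairs.* Let $\boldsymbol x^*$ attain the minimum in (4), and let $s_v^*=\sum_{i\in v}x_i^*$. For each group, choose $w^v\in\mathcal Y_v$ within $\ell_1$-distance $n_v/M$ of $(s_\alpha^*,s_\beta^*)$, or of $x_i^*$ if $v=\{i\}$. Put $n=\sum_vn_v$.

The tariff $\varphi_v$ appears with a plus sign in $\ell_v$ and with a minus sign in the loss of the parent $u$. Its net contribution to the sum of all $\langle q_v,\ell_v\rangle$ is

$$20|I_v|\,\varepsilon_v\big[(1-F_v(\theta_v))-(1-H_v(\theta_v))\big]=20|I_v|\,\big|H_v(\theta_v)-F_v(\theta_v)\big|.$$

This has conditional expectation $20\omega_v$.

Its net contribution to the sum of all $\ell_v(w^v)$ is $\varphi_v(\mathbf 1^Tw^v)-\varphi_v(w^u_v)$. This vanishes unless $\theta_v$ lies between the two arguments, so its conditional expectation is at most $20|\mathbf 1^Tw^v-w^u_v|$. Comparing both arguments with $s_v^*$ gives

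$$\sum_{v\ne\mathcal V}|\mathbf 1^Tw^v-w^u_v|\le2n/M.$$

Consequently,

$$\mathbb E_t\sum_v\big[\langle q_v,\ell_v\rangle-\ell_v(w^v)\big]\ge\mathbb E_t\sum_i\big[\langle q_i,\hat\ell_i\rangle-\hat\ell_i(w^i)\big]+20\Omega-\frac{40n}M.$$

By (14), the error terms in (16) sum to at most $20\Omega$, which the tariffs cancel. Replacing each $w^i$ by $x_i^*$ changes the cost of a round by at most $n/M$. Summing over $t$ yields

$$R_T\le\sum_v\mathbb E\sum_{t=1}^T\big[\langle q_{v,t},\ell_{v,t}\rangle-\ell_{v,t}(w^v)\big]+41n\sqrt T.\tag{21}$$

*Part 4: Summation over the hierarchy.* The tariff terms in $\ell_v$ have total absolute value at most $40n_v$. Adding $40n_v$ to $\ell_v$ makes it nonnegative and changes neither $q_v$ nor the regret of the group. By (15), the expected second-moment term of the shifted loss is $O(n_v^2\ln T)$ per round for a singleton. For any other group it is $O(n_v^2)$.

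Lemma 1 holds for every realization, and $\ln|\mathcal Y_v|\le2\ln T$. With the chosen step sizes, the term of group $v$ in (21) is therefore

$$O\big(n_v\psi(\tau_v)\sqrt T\ln T\big)\ \ \text{for singletons},\qquad O\big(n_v\psi(\tau_v)\sqrt{T\ln T}\big)\ \ \text{otherwise}.\tag{22}$$

Let $Q=\sum_ic_i\psi(2^{k_i+1})$. Since $2^{k_i+1}\le4(r_i+1)$, inequality (6) and $C\le2W$ give

$$Q\le2(C+2W)\le8W.$$

The singletons contribute exactly $Q$ to $\sum_vn_v\psi(\tau_v)$. A non-singleton block of a layer has $n_v\le c(v)$, and each generator lies in at most $L$ such blocks. These blocks contribute at most $LQ$. A trunk group $S_k$ has

$$n_{S_k}\le C-c(S_{k-1})+c(V_k)\le2\sum_{i:\,k_i\ge k}c_i,$$

so it contributes at most $2Q$. There are at most $L$ trunk groups. Hence all non-singleton groups together contribute at most $3LQ$. Since $\psi(\tau_v)\ge1$, we also have $n\le(3L+1)Q$. Substituting these bounds into (21) and (22) proves (13). ■

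*Remark 2:* The bound on $n_{S_k}$ is what replaces the diameter by individual distances. A trunk group must decide about $2^k$ rounds ahead and may contain almost the whole network. Because the total is fixed, however, its decision can vary only in proportion to the capacity of the generators in layers $k$ and beyond.

### C. Lower Bound and Optimality

We first show that a large $W$ forces two large sets to be far apart. Define

$$\Lambda=\max_{\emptyset\ne A,B\subseteq\mathcal V}\ \min\{c(A),c(B)\}\,\psi(d(A,B)).$$

The next proof is a ball-growing argument in the spirit of [17].

*Lemma 3:* Under Assumptions 1 and 2, $W\le20L\Lambda$.

*Proof:* Call a set *heavy* if its capacity is at least $C/8$. Let $s$ be the largest value of $d(A,B)$ over heavy sets $A,B$. Then $C\psi(s)\le8\Lambda$. A minimal heavy set has capacity less than $C/8+C/2$, so its complement is heavy. Thus $s\ge1$.

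Let $\Gamma(X)=\{j:d(X,\{j\})\le s\}$, with $\Gamma(\emptyset)=\emptyset$. If $X$ is heavy, the complement of $\Gamma(X)$ cannot be heavy, so $c(\Gamma(X))>7C/8$.

Among the non-heavy sets with $c(\Gamma(X))\le2c(X)$, let $X_0$ have the largest capacity. It may be empty. For any nonempty, non-heavy $X$ disjoint from $X_0$,

$$c(\Gamma(X\cup X_0))>2c(X\cup X_0).$$

If the union is not heavy, this follows from the choice of $X_0$. If it is heavy, the left side exceeds $7C/8$ and the right side is less than $C/2$. Since $\Gamma(X\cup X_0)=\Gamma(X)\cup\Gamma(X_0)$ and $X_0\subseteq\Gamma(X_0)$, we obtain

$$c(\Gamma(X)\setminus X_0)>2c(X).\tag{23}$$

Reversing all edges changes neither $s$ nor $\Lambda$. Let $X_0'$ be the corresponding set for the reversed graph. The set $X_0\cup X_0'$ has capacity less than $C/4$, so some generator $p$ outside it has $c_p\ge C/(2N)$.

Start from $\{p\}$ and apply $X\mapsto\Gamma(X)\setminus X_0$ repeatedly. By (23), a heavy set is reached within $L-1$ steps. One more application of $\Gamma$ shows that the ball

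$$B_0=\{j:d(p,j)\le R\},\qquad R=sL,$$

has capacity greater than $7C/8$.

For $k\ge1$, consider the shell $B_k=\{j:2^kR<d(p,j)\le2^{k+1}R\}$. At most $L$ shells are nonempty. A nonempty shell satisfies $d(B_0,B_k)\ge2^{k-1}R$ and $c(B_k)<c(B_0)$. Hence

$$c(B_k)\,\psi(2^{k+1}R)\le2c(B_k)\,\psi(2^{k-1}R)\le2\Lambda.$$

For the generators with $d(p,j)\le2R$, use $C\psi(2R)\le8\sqrt{2L}\,\Lambda\le8L\Lambda$. Together these give

$$\sum_jc_j\psi(d(p,j))\le10L\Lambda.$$

The reversed graph gives the same bound for $\sum_ic_i\psi(d(i,p))$. The claim follows from (5) and $\psi(d(i,j))\le\psi(d(i,p))+\psi(d(p,j))$. ■

*Theorem 2:* Suppose that Assumptions 1 and 2 hold. Consider any algorithm in the protocol of Section II-B. It may violate the balance and use messages of unlimited size, and each generator may observe its entire cost function after each round. Then there are noiseless linear costs satisfying Assumption 3 for which

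$$R_T+\mathbb E\sum_{t=1}^T\big|\mathbf 1^T\boldsymbol x(t)-D\big|\ge\frac{\kappa W\sqrt T}{50L}.\tag{24}$$

*Proof:* Let $A,B$ attain $\Lambda$. They are disjoint because $\Lambda>0$. Put

$$a=\min\{c(A),c(B)\},\qquad\Delta=\min\{d(A,B),T\},\qquad\rho_i=d(A,\{i\}).$$

Then $\Lambda=a\sqrt\Delta$. Form $K=\lfloor T/\Delta\rfloor\ge T/(2\Delta)$ consecutive epochs of $\Delta$ rounds, and set all costs to zero in the remaining rounds. Draw independent uniform signs $\sigma_1,\dots,\sigma_K$. In the $s$th round of epoch $k$, let

$$f_{i,t}(x)=\sigma_k\,x\,\mathbb I\{\rho_i<s\}.\tag{25}$$

Thus a price change spreads from $A$ as fast as messages do. Expectations below include the signs.

Fix the algorithm's randomness and all signs except $\sigma_k$. We claim that the state of any generator $j$ with $\rho_j\ge s$, at the start of the $s$th round of epoch $k$, does not depend on $\sigma_k$. This is clear for $s=1$. Suppose that it holds for $s$, and let $\rho_j\ge s+1$. Then $j$ and all its in-neighbors $i$ are at distance at least $s$ from $A$. Their states do not depend on $\sigma_k$, and their costs in this round are zero. Hence neither their messages nor the next state of $j$ depends on $\sigma_k$. This proves the claim.

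It follows that $\mathbb E[\sigma_kx_j(t)]=0$ whenever $\rho_j\ge s$. Since also $\mathbb E[\sigma_kD]=0$,

$$\mathbb E\sum_if_{i,t}(x_i(t))=\mathbb E\big[\sigma_k(\mathbf 1^T\boldsymbol x(t)-D)\big]\ge-\mathbb E\big|\mathbf 1^T\boldsymbol x(t)-D\big|.\tag{26}$$

Now let $Z=\sum_k\sigma_k$. The cumulative slope of generator $i$ is $Z\max\{\Delta-\rho_i,0\}$. It equals $Z\Delta$ on $A$ and zero on $B$. The proportional allocation $x_i^\circ=c_iD/C$ has expected cumulative cost zero.

Modify $\boldsymbol x^\circ$ by subtracting $\operatorname{sgn}(Z)\kappa ac_i/c(A)$ at each $i\in A$ and adding $\operatorname{sgn}(Z)\kappa ac_i/c(B)$ at each $i\in B$. The result lies in $\mathcal X$, because the total is unchanged and coordinate $i$ moves by at most $\kappa c_i$. The modification lowers the cumulative cost by $\kappa a\Delta|Z|$.

Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{K/3}$. Therefore

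$$\mathbb E\min_{\boldsymbol x\in\mathcal X}\sum_{t,i}f_{i,t}(x_i)\le-\kappa a\Delta\sqrt{K/3}\le-\kappa\Lambda\sqrt{T/6}.\tag{27}$$

By (26) and (27), the left side of (24), averaged over the signs, is at least $\kappa\Lambda\sqrt{T/6}$. Some fixed sign sequence attains at least this value. Lemma 3 and $20\sqrt6<50$ complete the proof. ■

*Remark 3:* Repeating a random sign over an epoch is a standard device in lower bounds with delay [13], [15]. In DRA, a price change confined to a fixed region could be exploited by trades across the boundary of that region. Under (25), all generators that know the current sign face the same price, so they gain nothing by trading with each other.

Proposition 1 and Theorems 1 and 2 give the characterization announced in the Introduction.

*Corollary 1:* Suppose that Assumptions 1 and 2 hold. Let $R_T^*$ be the infimum, over always-feasible algorithms, of the worst-case expected regret under Assumption 3. Then

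$$\frac{\kappa W\sqrt T}{50L}\le R_T^*\le O\big(W\sqrt T\,\ln^{3/2}(NT)\big).$$

The same two bounds hold if each generator also observes a subgradient, or its entire cost function, after each round.

## IV. EXAMPLES

The following examples evaluate the bounds analytically. In Examples 1 and 2, take $c_i=1$, $D=N/2$ and $T\ge N$.

*Example 1 (Standard topologies):* Suppose that a fixed fraction of all pairs is at a distance comparable to the diameter. Then $W$ is of order $N$ times the square root of the diameter. Corollary 1 gives the rates in Table I.

TABLE I: Minimax Regret up to Logarithmic Factors

| Graph | Regret |
|---|---|
| Complete graph, star, expander | $N\sqrt T$ |
| Square grid | $N^{5/4}\sqrt T$ |
| Path, cycle, directed cycle | $N^{3/2}\sqrt T$ |

*Example 2 (A remote feeder):* Attach a path of $n=\lfloor N^{2/3}\rfloor$ generators to a complete graph on the other $N-n$. At most $2Nn$ ordered pairs involve the path, and each is at distance at most $n+1$. Hence $W=O(N+n^{3/2})=O(N)$, and the minimax regret is $N\sqrt T$ up to logarithmic factors. Replacing every distance by the diameter would give $N^{4/3}\sqrt T$. Thus the diameter does not determine the rate.

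*Example 3 (Fixed economic and emission costs):* Take the convex quadratic costs $f_i$ of [4], add capacity limits satisfying Assumption 2, and normalize so that Assumption 3 holds. On any strongly connected graph, the average dispatch $\bar{\boldsymbol x}=T^{-1}\sum_t\boldsymbol x(t)$ is feasible. By convexity and Theorem 1,

$$\mathbb E\sum_if_i(\bar x_i)-\min_{\boldsymbol x\in\mathcal X}\sum_if_i(x_i)=\tilde O\big(W/\sqrt T\big).$$

All measurements here may be noisy and are taken at feasible dispatches. This bound does not replace the linear rate of [4], which uses exact values at unrestricted points. Theorem 2 concerns time-varying costs and does not assert optimality for fixed ones.

## V. CONCLUSION

The minimax expected regret of always-balanced DRA with scalar outputs and bounded convex Lipschitz costs has been shown to be $W\sqrt T$ up to logarithmic factors. This holds on every known, strongly connected graph, provided that the load ratio is bounded away from 0 and 1 and no generator holds more than half of the capacity. One noisy measurement per generator and round, taken at the delivered output, suffices to attain this rate. Vector outputs, line limits, unknown or changing graphs, and the exact logarithmic factors remain to be studied.
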